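# Learning Polyhedra with Almost No Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that intersections of $k$ halfspaces in $\mathbb R^n$ with margin $\rho$ can be PAC learned under every distribution in time $k^{\sqrt n\cdot\mathrm{polylog}(n\log(1/\rho))}\cdot\mathrm{poly}(1/\varepsilon)$. The exponent obtained by Patel and Vempala grows like $\sqrt{\log(1/\rho)}$, while ours is polynomial in $\log\log(1/\rho)$. Consequently, intersections of polynomially many *arbitrary* halfspaces can be learned in time $2^{\sqrt n\,\mathrm{polylog}\,n}$ on rational inputs of polynomial bit length, with no margin assumption. A statistical query lower bound of $k^{\Omega(\sqrt n)}$ matches the exponent up to the polylogarithmic factor.

## 1 Introduction

When one learns a single halfspace by linear programming, the margin hardly matters. The picture has been very different for an intersection of halfspaces, that is, a function $f:\mathbb R^n\to\{\pm1\}$ with $f(x)=1$ exactly when $w_i\cdot x>\theta_i$ for all $i\in[k]$.

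The first algorithms for margin $\rho$ took time exponential in $k$ or in a power of $1/\rho$ [AV06, KS08, GKKN21]. Patel and Vempala [PV26] avoided both, with running time
$$2^{O(\sqrt{n\log(1/\rho)\log k})}\cdot\mathrm{poly}(k,1/\varepsilon,1/\rho).$$
But $\log(1/\rho)$ is essentially a bit length. It can be of order $n\log n$ even on the Boolean cube [Hås94], and then this bound is exponential.

Without a margin, Alman, Patel and Servedio [APS26] learn any function of $k$ halfspaces in time $2^{\sqrt n(\log n)^{O(k)}}$, which is nontrivial up to $k$ of order $\log n/\log\log n$. Lu [Lu26] obtains $2^{O(\sqrt n)}$ for intersections of two halfspaces. On the Boolean cube, Esfandiari and Hajiaghayi [EH26] handle $n^{2-\Omega(1)}$ halfspaces, even agnostically, in time $2^{O(n/\log\log n)}$.

**Lower bounds.** Statistical query (SQ) algorithms need $2^{\tilde\Omega(\sqrt n)}$ time for $\sqrt n$ halfspaces with inverse polynomial margin [KS07]. Tiegel [Tie24] proves similar bounds from lattice assumptions. These results leave open whether much smaller margins make the problem much harder.

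**Our work.** We show that they do not. The running time $2^{\sqrt n\,\mathrm{polylog}\,n}$ persists for polynomially many facets down to margin $\exp(-2^{\mathrm{polylog}\,n})$.

### 1.1 Results

Throughout, $n,k\ge2$ and $\varepsilon,\delta,\rho\in(0,1/3)$. Margins are defined as in [PV26]; see Section 2.2.

**Theorem 1.** *Intersections of $k$ halfspaces in $\mathbb R^n$ can be $(\varepsilon,\delta)$-PAC learned, under every distribution with margin $\rho$, in time*
$$\exp\Big(\sqrt n\,\log k\cdot\big(\log n+\log\log(1/\rho)\big)^{O(1)}\Big)\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$

This improves on [PV26] once $\log(1/\rho)$ exceeds $\log k$ by a polylogarithmic factor. For larger margins their bound remains the better one, and the two algorithms can be run side by side.

**Corollary 2.** *Intersections of $k$ arbitrary halfspaces can be PAC learned, under every distribution on points with $b$-bit rational coordinates, in time $k^{\sqrt n\,\mathrm{polylog}(nb)}\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

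Indeed, on this finite domain a basic solution of the separating linear program represents any nonconstant halfspace with margin $2^{-\mathrm{poly}(n,b)}$. Appendix A gives an SQ lower bound of $k^{\Omega(\sqrt n)}$ for all $k\ge n$.

The next theorem covers continuous distributions. Unlike its counterpart in [PV26], it does not output an intersection of halfspaces.

**Theorem 3.** *If $\eta$ is the $\rho$-soft margin, then error $\eta+\varepsilon$ can be achieved with probability $1-\delta$ in time $(k/\varepsilon)^{\sqrt n\,\mathrm{polylog}(n\log(1/\rho))}\cdot\mathrm{poly}(\log(1/\delta))$.*

### 1.2 Technical Overview

Fix a facet that cuts off a set $F$ containing a $1/k$ fraction of the negative examples. It gives a linear function $h$ with $h\le0$ on $F$ and $h>\rho$ on the positives. We seek a region where $F$ outweighs the positives.

A guessed Gaussian vector correlated with $h$, as in [APS26], suppresses the positives on which $h$ is largest. However, $h$ has $L\approx\log(1/\rho)$ dyadic *levels*, and the top one may have very little mass. We cannot afford a guess for every level.

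We instead compute a small menu of partitions of the positives. If one of them is informative about the level, we pass to one of its cells. The level has entropy at most $\ln L$, so this cannot continue for long. Otherwise, we show how to peel off the top levels at a total cost of $\sqrt n\,\mathrm{polylog}(nL)$ guessed bits. Peeling a level means building an ellipsoid that contains the low points and on which $h$ is small. Three ideas make this cheap.

1. *Matching means.* Guess $t$ low positives, and find a spread-out distribution on positives with nearly the same mean. Since $h\ge0$, that distribution is low too. Either it spans many new directions, or the data have small metric entropy in the directions still missing.
2. *Majority votes.* Directions of small metric entropy are already resolved by the menu. Its cells are uninformative, so most points of a typical cell are low, and no guess is needed.
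3. *Reweighting.* About $\sqrt n$ directions remain at each level. Multiplicative weights, as in [Cla95, BG95], let us pay for them once rather than $L$ times.

Guessing about $\sqrt n$ examples on one side of a facet, and boosting by covering, are ideas of [PV26]. Mean matching is a form of Gibbs conditioning [Csi84]. The menu is in the spirit of low-entropy decompositions of measures [Eld20].

## 2 Preliminaries

**Notation.** Let $L=\lceil\log_2(4/\rho)\rceil$, and let $C$ be a large absolute constant. Let $\lambda$ be the least integer that exceeds a large constant depending on $C$ and satisfies $N:=2^\lambda\ge2nL$. Set
$$B=\lceil\sqrt n\rceil,\quad K=\lambda^C,\quad q=K^2B,\quad \Gamma=N^{7\lambda},\quad \tau=2^{-\lambda^5},\quad \zeta=(\rho\tau/3)^2.$$
From now on $\tilde O(\cdot)$ hides powers of $\lambda$ whose exponents **do not depend on $C$**. Thus $\tilde O(1)\le K^{0.1}$, and each fixed power of $K$ that we use is at most $N$. For a measure $\nu$, we write $\nu(g)$ for the integral of $g$.

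### 2.1 PAC Learning

We use standard accuracy and confidence boosting [Sch90, Fre95]. We also use that sets decided by programs with $s$ real parameters, arithmetic operations and comparisons have VC dimension $\mathrm{poly}(s)$ [GJ95].

Running time counts real arithmetic operations, including Gaussian draws and exponentials. Our convex programs need only approximate solutions, since all their bounds have slack.

### 2.2 Halfspaces

Let $\|w_i\|_2=1$ and $R=\sup\|x\|_2$ over the support. The distribution has *margin* $\rho$ if every negative point has $\min_i(w_i\cdot x-\theta_i)/R\le-\rho$. Its *$\rho$-soft margin* is the probability that this minimum lies in $[-\rho,0]$.

We work with a sample of size $m_0$ whose set $P$ of positives is nonempty. Divide by the largest norm in the sample, map $x$ to $(x,1)/\sqrt2$, and call the new dimension $n$. Suppose that a nonempty set $F$ of negatives violates one facet with margin $\rho$. Shifting that facet by $\rho$ gives a linear function $h$ with
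$$\|h\|_2\le3,\qquad h>\rho\text{ on }P,\qquad h\le0\text{ on }F.$$
The *levels* are the sets $\{x\in P:a/2<h(x)\le a\}$ for $a=4,2,1,\dots$. At most $L$ of them are nonempty. The algorithms do not know $h$ or $F$.

### 2.3 Guided Runs

To analyze a randomized procedure, we imagine a *guide* who knows $h$. The guide may condition any random choice on an event of probability $p$, and *pays* $\ln(1/p)$ for this. If the guide pays at most $x$ on every run in a set $\mathcal E$, then
$$\Pr[\mathcal E]\ge e^{-x}\Pr\nolimits_{\rm guided}[\mathcal E].\tag{1}$$
Avoiding an event of probability $p\le1/2$ costs at most $2p$.

To *search at depth $x$* for an outcome is to make $m_0e^x$ independent trials. If none succeeds, we take its probability to be at most $e^{-x}$. This is wrong with probability at most $e^{-m_0}$. There will be $\mathrm{poly}(m_0)$ searches, and we ignore these errors.

### 2.4 Three Tools

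The first tool is outlier removal [DV04]. Let $\Sigma=\Sigma_0+\sum_x\nu(x)\phi(x)\phi(x)^T$ with $\Sigma_0\succ0$. The *leverage* of $x$ is $\phi(x)^T\Sigma^{-1}\phi(x)$. To *trim at $R$*, delete all points of leverage above $R/8$, and repeat until a pass lowers $\ln\det\Sigma$ by less than $1/2$.

**Lemma 4.** *If $\ln\det\Sigma$ falls by $\Delta$ in total, trimming takes at most $2\Delta+1$ passes and deletes mass at most $8\Delta/R$. Survivors have leverage at most $R$. The same holds for several maps at once, adding their log-determinants. It also holds if $\phi(x)$ is $x$ minus the current mean of its cell in a partition.*

*Proof.* We have
$$\ln\det\Sigma-\ln\det\Sigma'\ge\operatorname{tr}\Sigma^{-1}(\Sigma-\Sigma'),\tag{2}$$
which bounds the deleted mass. The last pass leaves $\Sigma'\succeq\Sigma/2$. Recentering at most doubles the largest norm in a cell. ∎

**Lemma 5 (Matching a mean).** *Fix a Euclidean norm $|\cdot|$. Let $\nu$ be a finitely supported distribution on points of norm at most $\tau^{-2}$, all within distance $D\ge1$ of an $r$-dimensional flat. Let $\nu(Y)\ge1/2$, $m\ge1$ and $t\ge r\lambda^6/m$. Let $\bar g$ be the mean of $t$ independent draws from $\nu$ conditioned on $Y$. With probability at least $1/2$, some distribution $\kappa$ has $\mathrm{KL}(\kappa\|\nu)\le m$ and mean within $3D$ of $\bar g$.*

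*Proof.* Divide the relevant part of the flat into $e^{O(r\lambda^5)}$ cells of diameter $1$. Let $Z$ be the cell containing the projection of $\bar g$. By independence and symmetry, $I(g_1;Z)\le H(Z)/t\le m/10$.

Let $\kappa$ be the law of $g_1$ given $Z$. Its mean is $\mathbb E[\bar g\mid Z]$, which is within $1+2D$ of $\bar g$. By Markov's inequality, $\mathrm{KL}(\kappa\|\nu)\le m/5+\ln2\le m$ with probability at least $1/2$. ∎

For positive semidefinite matrices, put $\mathsf D(A\|A')=\operatorname{tr}(A\ln A-A\ln A'-A+A')$. Klein's inequality says that $\mathsf D\ge0$.

**Lemma 6.** *For an orthogonal projection $Q$, $\mathsf D(A\|A')\ge\operatorname{tr}QA-2\operatorname{tr}QA'$.*

*Proof.* Expand $\mathsf D(A\|e^{\ln A'+Q})\ge0$. The Golden–Thompson inequality gives $\operatorname{tr}e^{\ln A'+Q}\le\operatorname{tr}A'e^Q=\operatorname{tr}A'+(e-1)\operatorname{tr}QA'$. Singular $A'$ follows by taking limits. ∎

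## 3 Learning Intersections of Halfspaces

### 3.1 A Weak Learning Algorithm

Fix $\alpha\in(0,1/3)$ and $m_0=\lceil\alpha^{-K^{20}B}\rceil$. The algorithm keeps weights $\omega$ on its input points. Let $\nu$ be the normalized restriction of $\omega$ to $P$.

Section 3.3 computes from $\nu$ a *menu* of partitions of $\mathbb R^n$. Each has a *price* $\pi\in[\pi_0,1/B]$, where $\pi_0=\Theta(N^{-11})$. Sections 3.4 and 3.5 define a procedure PEEL that outputs at most $L+1$ ellipsoids. To *cut* by a set is to toss a coin and keep either its inside or its outside.

> **Algorithm 1: FINDREGION.** Put $\gamma=\pi_0B/K$ and $\Theta=2K^9B$. Start with $\omega\equiv1/m_0$. Make $\lceil K\ln(1/\alpha)/\gamma\rceil$ moves, each long with probability $\gamma$ and short otherwise. Stop early if $\omega(P)=0$.
>
> *Short move.* Pick a uniformly random partition from the menu, and proceed only with probability $\pi_0/\pi$. Merge the cells of $\nu$-mass below $e^{-KB}$ into one heavier cell. Restrict $\omega$ to a cell $z$ chosen with probability $\nu(z)$.
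>
> *Long move.* Run PEEL and cut by a random one of its ellipsoids. Then do the following either $0$ or $\lambda^6$ times, as decided by a coin. End the move whenever an outside is kept.
> 1. Put $W=\nu(xx^T)+\zeta I$, and cut by $\{x^TW^{-1}x\le K^6n\}$.
> 2. Put $\psi(x)=\sqrt{\Theta/(K^6n)}\,W^{-1/2}x$ and draw $g\sim\mathcal N(0,I)$. Multiply $\omega$ by $\min\{1,\exp(g\cdot\psi-\|\psi\|_2^2/2-5\Theta)\}$.
>
> After each move, output the sets $\{\omega\ge t\}$, for all positive values $t$ of $\omega$ on the sample.

**Lemma 7.** *FINDREGION runs in time $\mathrm{poly}(m_0)$. Its outputs are decided by programs of size $e^{O(KB)}\ln(1/\alpha)$. If $|F|\ge\alpha m_0$, then with probability at least $\alpha^{K^{19}B}$ some output $Y$ satisfies*
$$|Y\cap F|-|Y\cap P|/\alpha\ \ge\ \alpha^{K^{19}B}m_0.$$

For a partition $\mathcal R$, let $I(\mathcal R)$ be the mutual information between the cell and the level of a point drawn from $\nu$. Call $\nu$ *calm* if each partition on the menu has $I(\mathcal R)\le\pi B$, where $\pi$ is its price. Let $a^*$ be the least power of two with $\nu(h>a^*)\le K^{-2}$, and put $S=\{x\in P:h(x)>a^*\}$.

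**Lemma 8.** *The menu and PEEL take time $\mathrm{poly}(m_0)$.*

*(i) The menu has $\tilde O(1)$ partitions. One of price $\pi$ has entropy $\tilde O(\pi n)$. Each cell of mass at least $e^{-KB}$ is decided by a program of size $e^{O(KB)}$.*

*(ii) If $\nu$ is calm, then with probability at least $e^{-K^6B}$, PEEL outputs an ellipsoid $E$ on which $h\le a^*/\tau$ and which contains $P\setminus S$ up to mass $N^{-2}$.*

Since $u\ln u-u+1\ge(u-2)_+/2$, every partition satisfies
$$\sum_{\text{levels }J}\ \sum_{z\in\mathcal R}\big(\nu(J\cap z)-2\nu(J)\nu(z)\big)_+\le2I(\mathcal R).\tag{3}$$

### 3.2 Proof of Lemma 7

The time and program size follow from Lemma 8(i), after taking logarithms of the weights. Define
$$G(\omega)=\sum_{\text{levels }J}\omega(J)\Big(1+\ln\frac{\omega(P)}{\omega(J)}\Big),\qquad \Psi=\frac{\omega(F)}{G(\omega)}.$$
The function $G$ is concave and homogeneous, and its partial derivatives on $P$ are at least $1$. Also $\omega(P)\le G\le\lambda\omega(P)$.

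Initially $\Psi\ge\alpha/\lambda$. Until $\Psi\ge2/\alpha$, the guide chooses a long move when $\nu$ is calm and a short move otherwise.

**Short moves.** By Markov's inequality, the merged cells have mass $\tilde O(\pi B/K)$. Merging cells of total mass $u$ loses at most $u\ln(eL/u)$ information, which here is at most $\pi B/2$.

Let $I$ and $H$ be the information and entropy after merging. Put $c_z=\ln(1/\nu(z))\le KB$ and $y=2\lambda H/(KB)$. Then
$$\sum_zG(\omega1_z)e^{c_z/(KB)}\le G-\omega(P)I+\omega(P)y\le G\,(1-I/\lambda+y).$$
So some cell raises $\ln\Psi$ by at least $c_z/(KB)+I/\lambda-y$. The guide selects it and pays $c_z$, plus $O(\gamma)$ for making the move short.

The guide leaves the choice of partition, and whether to proceed, to chance. As $\nu$ is not calm, $\mathbb E I\ge\pi_0B/\tilde O(1)$, while $\mathbb Ey=\tilde O(\pi_0B/K)$. The guaranteed increase therefore has expectation at least
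$$\mathbb E[c_z/(KB)+y]+\gamma.\tag{4}$$

**Long moves.** We claim that the guide can raise $\ln\Psi$ by $K^{-7}$, while paying at most $K^{10}B$ and lowering $\ln\omega(F)$ by at most $K^{10}B$.

First obtain $E$ from Lemma 8(ii). If $\nu(E^c)\ge K^{-6}$, then (3) shows that $\{E,E^c\}$ has information at least $K^{-6}/4$. Both sides have mass at least $K^{-6}$, and the better side proves the claim.

Otherwise the outside of every cut in this move has $\nu$-mass at most $K^{-6}$. Put $G'(\omega)=\frac12G(\omega)+\frac12G(\omega1_{h\le a^*/2})$. By the choice of $a^*$, initially
$$G'\le G-\omega(P)/(2K^2).$$
We will keep $G'/\omega(F)$ within a factor $1+\tilde O(K^{-3})$ above its initial value. As $G\le2G'$, this keeps $\Psi$ above a third of its initial value. If an outside ever holds a $K^{-3}$ fraction of $\omega(F)$, keeping it multiplies $\Psi$ by at least $K^3/\lambda$, which proves the claim. So assume the guide always keeps the inside.

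In Step 2, $\|\psi\|_2^2\le\Theta$. Choose $u$ with $u\cdot\psi=-K^6h/\sqrt{\nu(h^2)}$; then $\|u\|_2^2\le\Theta$. Under $g\sim\mathcal N(u,I)$, the new weights satisfy
$$(1-e^{-\Theta})\,\omega e^{u\cdot\psi}\le e^{5\Theta}\,\mathbb E\omega'\le\omega e^{u\cdot\psi}.$$
The lower bound holds because, under $\mathcal N(u+\psi,I)$, the exponent is positive with probability at most $e^{-\Theta}$. Set
$$Z=e^{5\Theta}\Big(\frac{\omega'(F)}{\omega(F)}-(1-4K^{-6})\frac{G'(\omega')}{G'(\omega)}-K^6\frac{\omega'(1_Ph^2)}{\omega(1_Ph^2)}\Big),$$
with the last denominator evaluated before the cut.

Concavity of $G'$ and the inequality $t^2e^{-t}\le1$ for $t\ge0$ give $\mathbb EZ\ge2K^{-6}$. As $Z\le e^{5\Theta}$, the event $Z\ge K^{-6}$ has probability $e^{-O(\Theta)}$. By Cauchy–Schwarz, the same is true under $\mathcal N(0,I)$. The guide selects this event.

Each repetition thus multiplies $G'/\omega(F)$ by at most $1+O(K^{-3})$, and $\omega(1_Ph^2)/\omega(F)$ by at most $2K^{-6}$. It lowers $\ln\omega(F)$ by $O(\Theta)$.

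Normalize so that initially $\omega(P)=1$ and $\omega(F)$ stays fixed. Since $h\le a^*/\tau$ on $E$, after $\lambda^6$ repetitions the positives with $h>a^*/2$ have weight at most $K^{-4}$. Hence $G\le G'+\tilde O(K^{-4})$ at the end. So $G$ has fallen by at least $1/(4K^2)$, proving the claim.

**Adding up.** Each guaranteed increase is at most $2$, so their sum up to the stopping time is $O(\ln(\lambda/\alpha))$. By (4), optional stopping and Markov's inequality, with guided probability at least $1/2$,
$$\sum_{\rm short}\Big(\frac{c_z}{KB}+y+\gamma\Big)+\frac{\#\text{long moves}}{K^7}=O(\ln(\lambda/\alpha)).$$
On these runs the guide finishes in time and pays at most $K^{18}B\ln(1/\alpha)$.

A stretch of short moves lowers $\ln\omega(F)=\ln\Psi+\ln G$ by at most $\ln\lambda+\sum(c_z+y)$. So at the end
$$\omega(F)-\omega(P)/\alpha\ge\omega(F)/2\ge\alpha^{K^{19}B}.$$
Averaging over the sets $\{\omega\ge t\}$ and applying (1) finishes the proof. ∎

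### 3.3 The Menu

Put $M(Y)=\zeta I+\nu(1_Yxx^T)$. Trim $P$ at $N^5$ for this matrix, losing mass $O(N^{-3})$. Call the survivors $P^\circ$, and fix $M=M(P^\circ)$ from now on.

Let $\pi_i=2^i\pi_0$ for $0\le i\le s$, where $\pi_s=1/B$ and $N^{-11}/2<\pi_0\le N^{-11}$. We keep successively finer partitions $\mathcal P_0,\dots,\mathcal P_s$ of $P^\circ$, initially trivial. The price of $\mathcal P_i$ is $\pi_i$. Let $\phi_i(x)$ be $x$ minus the mean of its cell in $\mathcal P_i$, and put
$$\Sigma_i=\tau^3M+\nu(1_{P^\circ}\phi_i\phi_i^T).$$
Each $\ln\det\Sigma_i$ will only decrease, and by $\tilde O(n)$ in total. Initially and after each refinement, trim $P^\circ$ at $N^{10}$ for all the $\phi_i$. This loses mass at most $N^{-8}$ altogether. Also put $\phi_*(x)=x$ and $\Sigma_*=M$.

PEEL depends only on these data. Along the way it reports refinements and probes, which we use as follows.

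**Refinements.** Suppose a refinement of $\mathcal P_i$, with $i\ge1$, splits each cell into at most $e^u$ parts by at most $e^u$ quadratic tests, where $u\ge1$. Suppose it raises the entropy $\sum_z\nu(z)\ln(\nu(P^\circ)/\nu(z))$ by $v$. Call it *profitable* if it lowers $\ln\det\Sigma_i$ by at least $\max\{Bu,v/\pi_i\}$.

Search at depth $K^6B$ for a run of PEEL that reports a profitable refinement. Apply its tests to $\mathcal P_i,\dots,\mathcal P_s$, and repeat until the search fails. Deleting points does not raise the entropy. So $\mathcal P_i$ ends with entropy $\tilde O(\pi_in)$ and $e^{\tilde O(B)}$ cells.

**Probes.** A *probe* is a subspace $U$ of linear functions, together with an index $i\in\{*,0,\dots,s\}$. Write
$$|y|_U^2=\max_{w\in U\setminus0}\frac{(w\cdot y)^2}{w^T\Sigma_iw},\qquad \ell_U(x)=|\phi_i(x)|_U^2,\qquad \ell_U(Y)=\nu(1_{Y\cap P^\circ}\ell_U).$$
Thus $\ell_U(P^\circ)\le\dim U$.

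For each index $i$ and price $\pi$, keep a further partition $\mathcal Q_{i,\pi}$ of $P^\circ$, initially trivial. A probe of index $i$ is *violating* if, in some cell $z$ of some $\mathcal Q_{i,\pi}$,

- the average of $\ell_U$ is at most $1/(4\pi)$, and
- $T=\{x\in z:\ell_U(x)\ge1/\pi\}$ has mass at least $N^{-20}\nu(z)$.

Search at depth $K^6B$ for a run that reports a violating probe. Split $T$ from $z$, and repeat until the search fails.

To bound the entropy, put $A_z=\Sigma_i^{-1/2}\nu(1_z\phi_i\phi_i^T)\Sigma_i^{-1/2}$. The potential $\sum_z\operatorname{tr}A_z\ln(A_z/\nu(z))$ lies in $[-n,10n\ln N]$. With $p=\nu(T)/\nu(z)$, Lemma 6 shows that a split raises it by
$$\mathsf D(A_T\|pA_z)+\mathsf D(A_{z\setminus T}\|(1-p)A_z)\ge\nu(T)/(2\pi).$$
The entropy rises by $O(\lambda)\nu(T)$, so it ends at $\tilde O(\pi n)$.

**Extension to $\mathbb R^n$.** The menu consists of all the $\mathcal P_i$ and $\mathcal Q_{i,\pi}$. Route each point of $\mathbb R^n$ through the same tests. Points that are trimmed, or reach an empty cell, join a cell of mass at least $1/4$ if there is one, and otherwise form a new cell. This at most doubles the mass of each existing cell and multiplies the entropy by $O(1)$.

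A cell of $\mathcal Q_{i,\pi}$ of mass at least $e^{-KB}$ arises after at most $N^{20}KB$ splits. Lemma 8(i) follows.

Call a profitable refinement or a violating probe a *witness*. A fresh run of PEEL reports a witness with probability at most $2e^{-K^6B}$.

**Charges.** Assume from now on that $\nu$ is calm. For a union of levels $Y$, define
$$c(Y)=\frac1L+B\nu(Y)+\sum_{\mathcal R\in\rm menu}\frac1{\pi(\mathcal R)}\sum_{J\subseteq Y}\sum_{z\in\mathcal R}\big(\nu(J\cap z)-2\nu(J)\nu(z)\big)_+.$$
By (3), the charges of the individual levels sum to $\tilde O(B)$.

**Lemma 9.** *Let $Y$ be a union of levels.*

*(a) If $H\subseteq P^\circ$ is a union of cells of a partition of price $\pi$, then $\nu(Y\cap H)\le4\nu(Y)\nu(H)+\pi c(Y)$.*

*(b) If $U$ is not violating, then $\ell_U(Y)=\tilde O(c(Y)+\nu(Y)\dim U)$.*

*Proof.* Part (a) follows from the definition of $c$.

For (b), points with $\ell_U<B$ contribute at most $B\nu(Y)$. For each price $\pi$, the points with $\ell_U\in[1/\pi,2/\pi)$ lie, up to mass $N^{-20}$, in cells of $\mathcal Q_{i,\pi}$ with average above $1/(4\pi)$. These cells have total mass at most $4\pi\dim U$. Apply (a), multiply by $2/\pi$, and sum over $\pi$. ∎

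### 3.4 Peeling a Level: All but a Few Directions

PEEL outputs the unit ball, sets $X=P^\circ$, and performs $L$ *halving steps*. Each step outputs an ellipsoid and intersects $X$ with it. PEEL stops if an instruction cannot be carried out. We describe a step together with its guide; only the guide uses $h$.

Assume that no witness is reported, and that for a power of two $a$ with $\tau a\ge a^*$,
$$h\le a\text{ on }X,\qquad \nu\big(P^\circ\setminus(X\cup S)\big)\le N^{-20}.\tag{5}$$
Call $x\in X$ *clean* if $h(x)\le\tau a$, and let $X_{\rm d}$ be the remaining, *dirty*, points. Let $\mu$ and $c$ be the mass and charge of $\{\tau a<h\le a\}$. Then
$$\mu\le K^{-2},\qquad B\mu\le c=\tilde O(B).$$

**Setup.** Find a distribution on $X$ whose second moment matrix $J$ satisfies $xx^T\preceq2nJ$ on $X$ [Kha96]. Put $\Lambda=\tau^2J+\zeta I$. The matrix $\Lambda$ will only grow. Write
$$\|w\|^2=w^T\Lambda w,\qquad |x|^2=x^T\Lambda^{-1}x.$$
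Say that a subspace $V$ *controls* $y$ if $|w\cdot y|\le\|w\|$ for all $w\in V$. Equivalently, $y$ is within distance $1$ of $V^\perp$.

Diagonalize $M(X)$ relative to $M$. Let $V_{s+1}$ be the span of the eigenvectors with eigenvalue at least $1/2$. Report the span $U$ of the others as a probe of index $*$. By (5) and Lemma 9(b), $\dim U/2\le\tilde O(B+\dim U/K^2)$. Hence
$$\operatorname{codim}V_{s+1}\le q,\qquad M(X)\succeq M/2\ \text{ and }\ \Lambda\succeq\tau^3M\ \text{ on }V_{s+1}.\tag{6}$$
PEEL also reports this probe for its final set $X$.

**Blocks.** A step consists of $O(\lambda^2)$ *blocks*. Each adds matrices to $\Lambda$ and then multiplies $\Lambda$ by $\Gamma^4$. The guide ensures $\|h\|\le\sigma$ between blocks, where $\sigma$ starts at $2\tau a$ and is multiplied by $\Gamma^3$ per block. At the end,
$$\sigma\le2^{O(\lambda^4)}\tau a\le a/2.$$

Each block in this subsection has an associated subspace $V$. Every added matrix $\Delta$ raises $\ln\det\Lambda$ by at least $1/3$; we call this increase its *gain*. In terms of $\Lambda$ at the start of the block, it will also satisfy
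$$\Delta\preceq\tau^{-3}\Lambda,\qquad \Delta\preceq N^{-5}\Lambda\text{ on }V,\qquad h^T\Delta h\le N^{-5}\sigma^2.\tag{7}$$
Only the last condition needs the guide.

By Courant–Fischer, up to $N^3$ such additions have total gain $\tilde O(1+\operatorname{codim}V)$. So the block ends within this total gain, and $\|h\|\le2\sigma$ throughout. To *insert* $y$ is to add $N^{-6}yy^T$, which has enough gain when $|y|\ge N^3$.

**Lemma 10.** *For a payment of at most $K^4c$, the stages below produce a subspace of codimension $\tilde O(q)$ that controls every point of $P^\circ$.*

*Proof.* Run stages $i=s,\dots,0$, and write $\pi=\pi_i$. Let $\mathcal P_{s+1}$ consist of singletons. Stage $i$ starts with $V_{i+1}$ controlling $\phi_{i+1}$ on $P^\circ$. It finds $V_i\subseteq V_{i+1}$, of relative codimension at most $q$, controlling $\phi_i$. Since $\mathcal P_0$ is trivial, intersecting $V_0$ with the annihilator of the mean then proves the lemma.

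**The voting block.** A cell $z\in\mathcal P_{i+1}$ is *live* if $\nu(X\cap z)\ge\nu(z)/2$, and *dead* otherwise. A live cell is *settled* if a ball of radius $N^3$ around some point of $X\cap z$ holds half the mass of $X\cap z$.

While the unsettled live cells have mass above $q\pi$, pick one by mass and draw two points from $X\cap z$. Condition on their distance exceeding $N^3$, an event of probability at least $1/2$. Insert their difference.

Here $V=V_{i+1}$, so there are $\tilde O(q)$ insertions. By Lemma 9(a), a pair contains a dirty point with probability $O(\mu+c/q)\le1/2$. The guide avoids this at total cost $\tilde O(K^2c)$.

The *core* of a settled cell is the part of $X\cap z$ in its ball. The core of any other live cell is $X\cap z$. To *lift* a point of a live cell is to replace it by a $\nu$-random point of the core. Let $\tilde\nu\le4\nu$ be the resulting measure.

Call a core point *bad* if $h>\sigma$ there, for the value of $\sigma$ after this block. Bad points are dirty. A settled core with a clean point has no bad points. A settled core without a clean point makes a quarter of its cell dirty. So Lemma 9(a) and (5) give
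$$\tilde\nu(\text{bad})=O(\pi(q\mu+c)),\qquad \nu(\text{dead cells})=\tilde O(\pi B).\tag{8}$$
For $i=s$ these hold directly, since $\pi B=1$. The first bound is both $O(K^2\pi c)$ and $\tilde O(\pi B)$.

**The remaining blocks.** There is one block for each $d=2^jq,\dots,2q,q$, where $j\ge0$ is least with $2^{j+1}q\ge n$. It starts with $V\subseteq V_{i+1}$ of relative codimension at most $2d$ that controls $\phi_i$. At first $V=0$. The total gain in the block is therefore $\tilde O(d)$.

The block continues while there is a $d$-dimensional $U\subseteq V_{i+1}$ on which $\Sigma_i\succeq\Gamma^2\Lambda$. When there is none, $\Sigma_i\preceq\Gamma^2\Lambda$ on a subspace of relative codimension less than $d$. Leverages are at most $N^{10}$, so this subspace controls $\phi_i$ after rescaling. It is the next $V$.

Given such a $U$, report it as a probe of index $i$. It suffices to make one addition at cost $\tilde O(K^3c/d)$ per unit of gain.

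Note that $|y|_U\le|y|/\Gamma$. In particular, lifting moves a point by at most $2/\Gamma$ in $|\cdot|_U$. Draw $x$ from $\nu$ restricted to $P^\circ$, and $x'$ from its $\mathcal P_i$-cell. By (6), the integral of $|x-x'|_U^2$ is at least $2d(1-\Gamma^{-2})$.

*Case A: pairs with $2\le|x-x'|_U^2\le K/\pi$ contribute at least $d/2$.* This always holds for $i=0$.

These pairs have mass at least $d\pi/(2K)$. By (8), at least half of that mass avoids dead cells. Draw such a pair, lift both points, and insert the difference, which has norm at least $\Gamma$. A bad point occurs with probability at most $\min\{1/2,O(K^3c/d)\}$, and the guide avoids it.

*Case B: otherwise.* Pairs with $|x-x'|_U^2>K/\pi$ contribute at least $d$. Hence points with $\ell_U>K/(4\pi)$ contribute at least $d/8$ to $\ell_U(P^\circ)$. Dead cells contribute at most $4\ell_U(P^\circ\setminus X)+1\le d/16$, by Lemma 9(b).

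We can therefore find $\ell\ge K/(16\pi)$ such that $T=\{\ell\le\ell_U<2\ell\}$ satisfies
$$\tilde\nu(T)\ge d/\tilde O(\ell),\qquad \nu(T)\le d/\ell.$$
Put $m=\lfloor\min\{\pi\ell,d/B\}/\sqrt K\rfloor\ge1$.

*Carving.* In each $\mathcal P_i$-cell, remove *nodes* from $T\cap\operatorname{supp}\tilde\nu$ until at most a quarter of its $\tilde\nu$-mass is left. To find a node, let $Y$ be what is left, $r=\operatorname{codim}V$ and $D=1$. We maintain that $Y$ is within distance $D$ of an $r$-dimensional flat.

If $r\le m$, declare $Y$ a *thin node*. Otherwise put $t=\lceil r\lambda^6/m\rceil$. Call a $t$-tuple from $Y$ *matched* if a distribution $\kappa$ as in Lemma 5 exists, relative to $\tilde\nu$ conditioned on $Y$. Finding $\kappa$ is a convex program.

Let $\bar\kappa$ be its mean. Using $\ell_1$ Lewis weights [CP15], compute $H\succeq0$ with
$$\sqrt{w^THw}\ \le\ \kappa\big(|w\cdot(x-\bar\kappa)|\big)\ \le\ n\sqrt{w^THw}\qquad\text{for all }w.$$
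Call the tuple *wide* if $H$ has at least $r/2$ eigenvalues of size at least $(N^3D)^2$ relative to $\Lambda$, and *narrow* otherwise.

For a narrow tuple, Markov's inequality puts half of $\kappa$ within distance $N^6D$ of a flat of dimension $\lfloor r/2\rfloor$. By the KL bound, these points form at least an $e^{-2m}/4$ fraction of $Y$.

Search at depth $K^4B$ for a narrow tuple. If one is found, continue with these points and with $\lfloor r/2\rfloor$ and $N^6D$. If not, declare $Y$ a *thick node*. There are at most $\lambda$ descents. So $D\le N^{6\lambda}$, and each cell has $e^{O(m\lambda)}$ nodes.

*Thin nodes are light.* Suppose they hold a quarter of $\tilde\nu(T)$. In each cell, cover them by $e^{\tilde O(m)}$ balls of radius $2N^{6\lambda}$. Report the refinement that sorts points of $T$ by the first ball containing them, and leaves the rest of the cell together.

Each ball has diameter at most $1$ in $|\cdot|_U$. By (2), the refinement lowers $\ln\det\Sigma_i$ by at least
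$$(\ell-1)\tilde\nu(T)/16\ge d/\tilde O(1).$$
It has $u=\tilde O(m)$ and $v=\tilde O(md/\ell)$, so $Bu$ and $v/\pi$ are both $\tilde O(d/\sqrt K)$. It is therefore a witness, contrary to our assumption.

*Using thick nodes.* So thick nodes hold half of $\tilde\nu(T)$. Keep those whose common value of $r$ has the most mass, and let $\bar e$ be their bad fraction. Equation (8) and Lemma 9(b) give
$$\bar e\le\tilde O\big(\min\{K^2\pi\ell c/d,\ \mu+c/d\}\big).$$
Since $\mu+c/d\le2c/B$, it follows that $\bar e\le1/4$ and $\bar e/m\le K^3c/d$.

Draw one of these nodes by mass and a tuple from it, conditioned on the tuple being wide. Add $H/(N^3D)^2$ to $\Lambda$. The gain is at least $r/3$.

The guide requires that the tuple have no bad point. Then, **because $h\ge0$ on $P$**,
$$\sqrt{h^THh}\le2\kappa(h)\le2(\sigma+6D\sigma),$$
so (7) holds.

It remains to bound the payment. Before conditioning, let $g$ be the probability that no point is bad. By Jensen's inequality,
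$$g\ge(1-\bar e)^t\ge e^{-\tilde O(K^3B)}.$$
At least half of $g$ comes from nodes with bad fraction at most $1/2$, since those hold half the mass and are the likeliest to succeed. By Lemma 5 and the definition of thick nodes, a tuple is wide and has no bad point with probability at least $g/4-e^{-K^4B}\ge g/8$.

Thus rejection sampling finds a wide tuple within the time bound. The guide's event has conditional probability at least $g/(8-7g)\ge g^8$. The payment is $O(t\bar e)=\tilde O(rK^3c/d)$, as required. ∎

### 3.5 Peeling a Level: The Remaining Directions

The guide now *protects* a set $A\subseteq X$ of clean points, which has been trimmed at $R=N^{30}$ for $M(A)$. We want $|x|\le1$ on $A$. Throughout its run, PEEL keeps weights $p$ on $X$, initially $p=\nu$.

**A preliminary block.** Let $Y=\{x\in X:|x|\ge N^3\}$. Let $U$ be spanned by the eigenvectors of $\nu(1_Yxx^T)$, relative to $M$, with eigenvalue at least $10^{-3}$. Report $U$ as a probe of index $*$. While $\dim U>q$, insert a point of $Y$ drawn proportionally to $\nu\ell_U$, then recompute and report $U$.

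By Lemma 10 and (7), there are $\tilde O(q)$ insertions. By Lemma 9(b), each is dirty with probability $\tilde O(\mu+c/q)$. The guide avoids this at cost $\tilde O(K^2c)$.

For the final $Y$ and $U$, define a measure on $X$ by
$$\beta(x)=\nu(x)\ell_U(x)+q\,p(x)/p(X).$$
Its total mass lies in $[q,2q]$, and
$$\beta(X_{\rm d})\le\tilde O(K^2c)+q\,p(X_{\rm d})/p(X).\tag{9}$$

**Sampling blocks.** There is one block for each $d=2^{\lceil\log_2n\rceil},\dots,2,1$. It draws $q\lambda^7$ points proportionally to $\beta$, and adds $xx^T$ to $\Lambda$ for each.

Before each draw, with probability $N^{-4}$, it makes a *repair*. A repair picks a uniform integer in $[0,N^3]$, draws that many points of $X$ from $\nu$, and adds their matrices $xx^T$. If this changes $\Lambda$ to $\Lambda'$, put
$$Y'=\{x\in X:x^T\Lambda^{-1}x\ge\Gamma^2,\ x^T\Lambda'^{-1}x\le16R^2\}.$$
A coin decides whether $p$ is doubled on $Y'$ at the end of the step. After the last block, the step outputs $\{|x|\le1\}$.

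The guide makes all these points clean and allows at most one repair per step. So the bound $\|h\|\le\sigma$ is maintained, and $h\le a/2$ on the output ellipsoid.

**Lemma 11.** *Except with guided probability $N^{-3}$, the output ellipsoid contains $A$. A repair in block $d$ costs $\tilde O(d)$. It is made only if either $d\le10^4\beta(X_{\rm d})$, without doubling, or both of the following hold, with doubling:*

*(a) $\beta(Y')\le d/1000$;*

*(b) before the repair, $M(A)$ has more than $d/2$ eigenvalues above $\Gamma^3$ relative to $\Lambda$.*

*Alternatively, the guide can always protect $A$ by one repair of cost $\tilde O(q)$, without doubling.*

*Proof.* We maintain that, at the start of block $d$, at most $d$ eigenvalues of $M(A)$ relative to $\Lambda$ exceed $1/n$. Then
$$\Phi:=\ln\det(\Lambda+M(A))-\ln\det\Lambda=O(d\lambda^5).$$
Adding $xx^T$ lowers $\Phi$ by
$$\ln\frac{1+|x|^2}{1+x^T(\Lambda+M(A))^{-1}x}\ge0.\tag{10}$$

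*Repairs.* Suppose some $w$ has $w^TM(A)w=1$ and $\|w\|^2<1/(16R)$. As $(w\cdot x)^2\le R$ on $A$, points of $A$ with $(w\cdot x)^2\ge1/4$ have mass at least $1/(2R)$. Each has $|x|^2\ge4R$ and lowers $\Phi$ by at least $\ln2$.

So $O(\Phi)$ points, costing $O(\lambda)$ each, achieve $M(A)\preceq16R\Lambda'$. After rescaling, $|x|\le1$ on $A$. At the start of the first block, Lemma 10 gives $\Phi=\tilde O(q)$, which proves the last assertion.

*When to repair.* If $d\le10^4\beta(X_{\rm d})$, repair at once. Otherwise consider
$$Y^*=\{x\in X:|x|^2\ge\Gamma^2,\ x^T(\Lambda+M(A))^{-1}x\le\Gamma\}.$$
While $\beta(Y^*)>d/1000$, each clean draw lands in $Y^*$ with probability $\Omega(d/q)$. By (10), it then lowers $\Phi$ by at least $1$. Since $\Phi\ge0$, a Chernoff bound shows that $\beta(Y^*)\le d/1000$ before some draw, except with probability $N^{-4}$.

At that moment, repair if (b) holds. Then $\Lambda'\preceq\Lambda+N^3R\,M(A)$, so $Y'\subseteq Y^*$ and (a) holds. If (b) fails, rescaling gives the invariant for the next block. When $d=1$, it gives $M(A)\preceq\Lambda/\Gamma$, so $|x|\le1$ on $A$. ∎

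### 3.6 Proof of Lemma 8

It remains to prove (ii). We show the following by downward induction on powers of two $a'\in[a^*/\tau,4]$.

> With probability at least $e^{-K^6B}$, PEEL reports no witness up to some output ellipsoid and the probe that follows it. On this ellipsoid $h\le a'$, and the resulting $X$ contains $P^\circ\cap\{h\le\tau a'\}$ up to mass $N^{-20}$.

Taking $a'=a^*/\tau$ proves (ii). If $a^*/\tau>4$, the unit ball already suffices. For $a'=4$ no step is needed, and a witness is unlikely by construction of the menu.

Let $a'<4$. Let $A$ be $P^\circ\cap\{h\le2a'\}$ trimmed at $R$, which loses mass at most $N^{-27}$. The statement for $2a'$, together with (6), gives a subspace $V^*$ with
$$\operatorname{codim}V^*\le q,\qquad M(A)\succeq M/3\text{ on }V^*.$$

Call a step *early* if $\tau a\ge2a'$. In early steps the guide protects $A$. In the remaining $\tilde O(1)$ steps it protects the trimmed set $A\cap\{h\le\tau a'\}$, using the alternative in Lemma 11. This maintains (5).

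**Repairs with doubling.** Let $u_1,u_2,\dots$ be an orthonormal basis of the orthogonal complement of $V^*$, in the inner product $M(A)$. On $A$ put
$$\chi(x)=\nu(x)\sum_j(u_j\cdot x)^2.$$
Then $\chi(A)\le q$ and $\chi\le R\nu$. We claim that a doubling in block $d$ has $\chi(Z)\ge d/8$, where $Z=A\cap Y'$.

By Lemma 11(b), there are $e>d/2$ functions $w_j$, orthonormal for $M(A)$, with $\|w_j\|^2\le\Gamma^{-3}$ before the repair. Points of $A\setminus Z$ then have $|x|<\Gamma$. So $\nu(1_Z(w_j\cdot x)^2)\ge0.9$.

Let $v_j$ be the projection of $w_j$ on $V^*$. Write $v_j=v_j'+v_j''$, where $v_j'\in U$ and $v_j''$ is $M$-orthogonal to $U$. The projection has squared norm at most $3$ from the $M(A)$-norm to the $M$-norm. Summed over $j$, the second moments on $Z$ are bounded as follows:

- those of $w_j-v_j$ by $\chi(Z)$;
- those of $v_j'$ by $3\ell_U(Z)\le3d/1000$;
- those of $v_j''$ by $3e/1000$, because $Z\subseteq Y$.

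Hence $0.9e\le3(\chi(Z)+0.003d+0.003e)$, proving the claim.

Let $d_{\rm tot}$ be the sum of $d$ over all doublings so far. By Lemma 11(a), $p(X)\le\exp(d_{\rm tot}/(1000q))$. Jensen's inequality gives
$$\frac{d_{\rm tot}}8\le\sum_{x\in A}\chi(x)\log_2\frac{p(x)}{\nu(x)}\le q\log_2(R\,p(A))+1.$$
Thus $d_{\rm tot}=O(q\lambda)$, and $1/2\le p(X)\le N^{O(1)}$ throughout. These repairs cost $\tilde O(q)$ in total.

**The other payments.** Clean points always hold an $N^{-O(1)}$ fraction of $\beta$. So making one draw clean costs $O(\lambda\beta(X_{\rm d})/q)$. The sampling draws of a step, and any early repair without doubling, therefore cost $\tilde O(\beta(X_{\rm d}))$.

Each level is dirty in at most $\lambda^5$ steps, so the charges $c$ sum to $\tilde O(B)$.

To sum the other term in (9), let $p_j$ be $p(X)$ at the start of step $j$. Let $g_j$ be the sum of $d/(1000q)$ over doublings in the $\lambda^5$ steps starting there. Points dirty at an early step $j$ are gone after these steps. Therefore
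$$\frac{p(X_{\rm d})}{p(X)}\le2g_j+\ln\frac{p_j}{p_{j+\lambda^5}}.$$
Indeed, for $g_j\le1$ the weight added is at most $2g_jp_j$, and for $g_j>1$ the right side exceeds $1$. The sum telescopes to $\tilde O(1)$. Each later step adds at most $1$.

Suppressing unwanted repairs costs $O(1)$ overall. Together with Lemma 10, the guide thus pays at most $K^5B$ up to the first witness or failure.

By (1), a witness has guided probability at most $2e^{K^5B-K^6B}$. Failures in Lemma 11 have guided probability at most $LN^{-3}$. So the guided run succeeds with probability at least $1/2$, and (1) completes the induction. ∎

### 3.7 Boosting by Covering

*Proof of Theorem 3.* Put $\alpha=\varepsilon/(4k)$ and draw $m_0$ examples. If none is positive, output $-1$.

Otherwise, run FINDREGION on the positives and the negatives not yet covered. Search at depth $K^{19}B\ln(1/\alpha)$ for an output $Y$ containing at least $\alpha^{K^{19}B}m_0+|Y\cap P|/\alpha$ uncovered negatives. Label $Y$ negative, and repeat until the search fails. Label everything else positive.

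There are at most $\alpha^{-K^{19}B}$ rounds, and they cover at most $\alpha m_0$ positives. By Lemma 7, at the end each facet has fewer than $\alpha m_0$ uncovered negatives at margin $\rho$. So the empirical error is at most the empirical soft margin plus $\varepsilon/2$.

The hypothesis is decided by a program of size $\alpha^{-O(K^{19}B)}$. Since $m_0\ge\alpha^{-K^{20}B}$, uniform convergence bounds its true error by $\eta+\varepsilon$ with probability at least $0.9$. The running time is $\mathrm{poly}(m_0)$, and confidence boosting finishes the proof. ∎

*Proof of Theorem 1.* A distribution with margin $\rho$ has $(\rho/2)$-soft margin zero, and so does every reweighting of it. Apply Theorem 3 with error $1/4$, and boost. ∎

## A SQ Lower Bounds

We use the quadratic lifting of [Tie24] and [PV26, Appendix A], with a larger modulus.

**Theorem 12.** *For large $n$ and all $k\ge n$, SQ learning of intersections of $k$ halfspaces in $\mathbb R^n$ with margin $k^{-O(1)}$ requires $k^{\Omega(\sqrt n)}$ queries or tolerance $k^{-\Omega(\sqrt n)}$.*

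*Proof.* Let $s=\lfloor\sqrt n\rfloor-1$, and let $p$ be the largest power of two with $sp^2\le k$. Then $p\ge k^{1/4}/2$. Draw $y$ uniformly from $\{0,\dots,p-1\}^s$, and let the example be $(y,y\otimes y)$, padded with zeros.

Let $\varphi(v)=1$ if $v\bmod p<p/2$, and $\varphi(v)=-1$ otherwise. For $a\in\{1\}\times\{0,\dots,p-1\}^{s-1}$, put $f_a=\varphi(a\cdot y)$. This is the intersection of the conditions $(a\cdot y-v)^2>1/2$ over integers $v\in[0,sp^2)$ with $\varphi(v)=-1$. Each condition is a halfspace in the example. Integrality gives margin $k^{-O(1)}$.

Since $\varphi(v+p/2)=-\varphi(v)$, the Fourier support of $f_a$ over $\mathbb Z_p^s$ consists of odd multiples of $a$. These supports are disjoint for distinct $a$, because the first coordinate of $a$ is $1$. We obtain $p^{s-1}=k^{\Omega(\sqrt n)}$ pairwise orthogonal functions.

By [BFJ+94], learning a class with $D$ pairwise orthogonal functions requires $D^{\Omega(1)}$ queries or tolerance $D^{-\Omega(1)}$. ∎
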